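\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.75cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\chr}{\mathrm{chr}}
\newcommand{\seq}{\mathrm{seq}}

\title{\textbf{Exact Limits on Estimating the Magnitude of Change\\ in a Population of Parameters}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Each of $N$ individuals has a success probability $p_i$ before an event and $q_i$ after it, and the pairs are drawn from an unknown distribution on $[0,1]^2$. Vinayak, Kong and Kakade showed that if everyone is observed $t$ times in each period, the \emph{$\ell_1$-magnitude of change} $\E|q-p|$ cannot be estimated with error below order $1/t$, however large $N$ is. We determine, with exact constants, how far this can be improved by distributing the same $T=2Nt$ observations differently. For $t=o(\log N)$, the minimax mean squared error is asymptotic to
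\[
\frac{2\log T\,\log\log T}{T},\qquad \frac{\log T\,\log\log T}{2T},\qquad \frac{\log T}{\sqrt{2\pi e}\;T}
\]
for, respectively, designs fixed in advance, adaptive designs that cannot return to the period before the event, and unrestricted adaptive designs. Thus unlimited feedback is worth exactly a factor of four in a before-and-after study, and obtaining this factor requires making almost all observations before the event. The third constant is attained by a stopping rule that retains each individual with probability nearly proportional to the square of its unknown change.
\end{abstract}

\section{Introduction}
Paired studies are often run to learn how much the members of a population changed, whether or not the changes cancel on average. Suppose that a randomized question-answering system is about to be replaced, and we want the average absolute change in its probability of success over a large bank of questions. We pay for each query and may repeat a question as often as we like. Once the replacement has happened, however, the old system is gone. We must decide which questions deserve a precise baseline before we have any evidence about which ones will change.

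Vinayak, Kong and Kakade~\cite{VKK} studied this estimation problem when each of $N$ individuals receives $t$ trials before the event and $t$ after it. They found that the optimal absolute error has order $1/t$ for $t\lesssim\log N$, and order $1/\sqrt{t\log N}$ for $\log N\lesssim t\lesssim N^{1/8-\epsilon}$. These are also the rates for learning the whole joint distribution of the parameters. Their lower bounds leave no room for a better rate from the same data, but they do leave room for a better allocation of the trials.

\paragraph{Our Contributions:} We answer the following question. \emph{If only the average number of trials per individual is prescribed, what is the smallest possible error in estimating the magnitude of change?}
\begin{itemize}[leftmargin=*]
\item We prove lower bounds with exact leading constants for fixed, chronological and fully sequential designs. The chronological bound allows unlimited adaptivity within each period. It holds even if every parameter after the event is disclosed for free.
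\item For each of the three classes we construct a design and an estimator that attain the bound. No smoothness or margin condition is placed on the population.
\end{itemize}
For fixed and fully sequential designs, the orders of magnitude are known from recent work (Section~\ref{sec:related}). To our knowledge all three constants are new, as is the order of the chronological risk.

\subsection{Problem Setup and Summary of Results}
Individual $i$ owns a \emph{before coin} of bias $p_i$ and an \emph{after coin} of bias $q_i$. The pairs $(p_i,q_i)$, $i\le N$, are independent draws from an unknown distribution $R$, and all tosses are independent given the biases. Write $\delta=q-p$, let $\Delta$ be its distribution, and put $\|\Delta\|_1=\E|\delta|$. The budget is $T=2Nt$ tosses, where $t\ge1$ is an integer.

\begin{theorem}(Informal)
For $t=o(\log N)$, the best worst-case mean squared error for $\|\Delta\|_1$ is asymptotic to
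\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $2\log T\log\log T/T$ if the allocation is chosen in advance;
\item $\log T\log\log T/(2T)$ if it is adaptive, but all before tosses precede all after tosses;
\item $\log T/(\sqrt{2\pi e}\,T)$ if it is adaptive and both coins remain available throughout.
\end{itemize}
\end{theorem}
With equal allocation, the corresponding error is at least of order $1/t^2$.

\subsection{Related Works}\label{sec:related}
\paragraph{Populations of parameters:} Minimax rates for learning a distribution of biases from equally many tosses per coin appear in~\cite{TKV,VKVK}, and the paired problem is from~\cite{VKK}. Under equal allocation, the difficulty of estimating an absolute value is governed by polynomial approximation, as in~\cite{CL,JHW}. Unequal allocation for learning the whole distribution is studied in~\cite{Rep}.

\paragraph{Nested expectations:} The magnitude of change is the mean of a Lipschitz function of a conditional mean. Multilevel Monte Carlo~\cite{Giles} estimates such quantities with mean squared error $O(\log^2T/T)$, and with error $O(1/T)$ under a margin condition~\cite{BHR,GG}. Our estimators use the telescoping sum on which that method is based.

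\paragraph{The value of adaptivity:} The closest work is~\cite{Feedback}, which concerns magnitude-weighted directional gaps between two models, a one-sided counterpart of our functional. It finds that accuracy $\epsilon$ with $r$ batches has cost of order $\epsilon^{-2}J\log^{(r)}J$, where $J=\log(1/\epsilon)$ and iterated logarithms are floored at one. We therefore claim no novelty for the orders $\log T\log\log T/T$ and $\log T/T$ in the fixed and sequential cases, or for building estimators out of sign tests. By that formula, a second unrestricted batch already improves the order. Our chronological bound shows that no amount of feedback does so when the order of the periods must be respected. Earlier, Lee and Valiant~\cite{LV} found an adaptivity gap for estimating the fraction of positive coins, and reduced lower bounds for interleaved experiments to a single coin. Nguyen~\cite{Nguyen} proves adaptive lower bounds for nested expectations by perturbing many scales at once. We use versions of both ideas.

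\paragraph{Bernoulli factories and square-root boundaries:} Our sequential design combines the reverse-martingale construction of Bernoulli factories~\cite{LKPR} with inverse probability weighting~\cite{HT}. It discards individuals near the boundary $|W_n|=\sqrt n$, whose critical role for random walks and Brownian motion is classical~\cite{Breiman,Shepp}. The matching lower bound uses a self-similar supersolution, in the manner of Davis~\cite{Davis}.

\section{Main Results}
Throughout, $\Lambda=\log T$, logarithms are natural, and $\varphi$ is the standard normal density. Note that $\varphi(1)=1/\sqrt{2\pi e}$.

\begin{definition}(\textbf{Designs})
A \emph{sequential} design makes at most $T$ tosses. It chooses each coin to toss using the earlier outcomes and independent randomness. A design is \emph{chronological} if it never tosses a before coin once it has tossed any after coin. It is \emph{fixed} if its choices do not depend on the outcomes.
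\end{definition}

\begin{definition}(\textbf{Minimax Risk})
For $\bullet\in\{\fix,\chr,\seq\}$, let
\[
\cR_\bullet(N,t)=\inf\ \sup_R\ \E\big(\zeta-\|\Delta\|_1\big)^2,
\]
where the infimum is over designs of the indicated class and estimators $\zeta$.
\end{definition}

\paragraph{Goal:} We compare these risks with
\[
V_\fix=\frac{2\Lambda\log\Lambda}{T},\qquad V_\chr=\frac{\Lambda\log\Lambda}{2T},\qquad V_\seq=\frac{\varphi(1)\Lambda}{T}.
\]
In the two theorems below, $o(1)$ tends to zero as $N\to\infty$, uniformly in $t\ge1$.

\subsection{Information Theoretic Lower Bounds}
\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item For each of the three classes, $\cR_\bullet(N,t)\ge\max\{(1-o(1))V_\bullet,\ 1/(16N)\}$.
\item Fix $\alpha\in(0,1]$. A chronological design that makes at most $\alpha T$ before tosses has worst-case risk at least $(1-o(1))V_\chr/\alpha$. This holds even if $q_1,\dots,q_N$ are revealed when the before tosses end.
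\end{enumerate}
\end{theorem}

\subsection{Designs and Estimators for the Magnitude of Change}
A \emph{signed toss} of an individual picks one of its two coins uniformly at random and tosses it. It records $+1$ for heads on the after coin or tails on the before coin, and $-1$ otherwise. Given $(p,q)$, signed tosses are independent signs with mean $\delta$. We write $W_n$ for the sum of $n$ of them.

All three estimators start from $|\delta|=\delta\sgn\delta$. For a geometric sequence of sample sizes $m_j$, let $s_j\in\{-1,0,1\}$ be a guess of $\sgn\delta$, where $0$ means undecided. Let $Z_j$ be an independent unbiased estimate of $\delta$. Then the means of the variables $(s_j-s_{j-1})Z_j$ telescope to an approximation of $\|\Delta\|_1$. The fixed design observes the $j$th variable on about $T/(\Lambda m_j)$ individuals. The chronological design does the same, but tosses an after coin many times only when a cheap comparison with the baseline is inconclusive. The sequential design selects individuals by the following rule.

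\begin{proposition}(Sampling in proportion to the squared change)\label{prop:thin}
Let $0<\beta\le1/10$, let $m\ge20$ be an integer, and define
\[
Q_n(w)=\frac{w^2-n}{n(n-1)}+\beta\Big(\frac{10}{n}-\frac{w^4}{n^3}\Big).
\]
There is a randomized rule, not depending on $\delta$, that after each toss $n\ge m$ either keeps an individual or discards it permanently, such that for every $\delta$ and $n\ge m$,
\[
\Pr(\text{still kept at time }n\mid W_n,\delta)=\beta m\,Q_n(W_n)_+ .
\]
\end{proposition}
The first term of $Q_n$ is the usual unbiased estimate of $\delta^2$. The second term ends the experiment on an individual soon after its sign has become clear.

\begin{theorem}\label{thm:upper}
For each of the three classes and all large $N$,
\[
\cR_\bullet(N,t)\le(1+o(1))V_\bullet+5/N .
\]
\end{theorem}

Comparing $V_\bullet$ with $1/N$ in the two theorems gives the following.

\begin{corollary}
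As $N\to\infty$:
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item If $t=o(\log N\log\log N)$, then $\cR_\fix\sim V_\fix$ and $\cR_\chr\sim V_\chr$. If $t=o(\log N)$, then $\cR_\seq\sim V_\seq$.
\item Fixed and chronological designs can attain the parametric risk $O(1/N)$ if and only if $t=\Omega(\log N\log\log N)$. Sequential designs can attain it if and only if $t=\Omega(\log N)$.
\end{enumerate}
\end{corollary}

\begin{remark}\textbf{Balance between the periods:}
By part 2 of Theorem~\ref{thm:lower}, a chronological design that splits its budget evenly between the periods loses a factor of at least two when $t=o(\log N\log\log N)$. Precision in the baseline must be bought before it is known to be needed, whereas precision after the event can be bought on demand.
\end{remark}

\begin{remark}\textbf{Monte Carlo cost:}
Our fixed and sequential bounds, both upper and lower, involve only signed tosses. They therefore apply to the nested expectation $\E\,|\E[\xi\mid\theta]|$ with $\xi\in\{-1,1\}$. The optimal number of samples for root mean squared error $\epsilon$ is asymptotic to $4\epsilon^{-2}\log(1/\epsilon)\log\log(1/\epsilon)$ without adaptivity, and to $\sqrt{2/(\pi e)}\,\epsilon^{-2}\log(1/\epsilon)$ with it.
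\end{remark}

\begin{remark}\textbf{Scope:}
The designs toss a few coins on the order of $T/\sqrt\Lambda$ times. They do not apply when $t$ is a limit for every individual, in which case the lower bounds of~\cite{VKK} stand. Our results are asymptotic, and the $o(1)$ terms in the proofs decay slowly.
\end{remark}

\section{Proof Sketches for Main Results}
This section explains where the constants come from. Complete proofs are in the appendices.

\paragraph{Proof sketches for the lower bounds:} The hard population has an atom at $\delta=0$ and spreads its remaining mass over a range of $\log|\delta|$ of length about $\Lambda/2$. We move mass between the atom and all these scales at once, and bound the Fisher information. Each scale has mass of order $1/\Lambda$. A measurement of preset precision is therefore informative about a scale only if that scale lies at least $\sqrt{2\log\Lambda}$ standard deviations from zero. This gives $V_\fix$. For chronological designs we draw the baseline independently of the change in log odds. The before tosses then carry no information about the perturbation, and they fix the precision with which each change can later be seen.

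For sequential designs we bound the information from one individual by a sum $\sum_{n<\tau}g(W_n/\sqrt n)$ along a fair walk, with slowly varying weights, where $g(z)$ increases in $|z|$. The main step shows that, asymptotically, no stopping time makes the average of $g$ per toss exceed its mean under the density $(z^2-1)_+\varphi(z)/(2\varphi(1))$.

\paragraph{Proof sketches for the upper bounds:} For a given individual, the guesses $s_j$ typically switch once, from $0$ to $\sgn\delta$, when $\delta^2m_j$ reaches a threshold $\lambda^2$. In the first two designs, this switch contributes variance $\delta^2\cdot\Lambda m_j/T\approx\lambda^2\Lambda/T$. False alarms are negligible once their probability is $O(1/\Lambda)$. This allows $\lambda^2\approx2\log\Lambda$ with signed tosses, and $\lambda^2\approx\frac12\log\Lambda$ when the baseline is the only appreciable source of noise.

Under Proposition~\ref{prop:thin} with $a=\beta m$, an individual survives to its switch with probability about $a\delta^2$. Its inverse-weighted contribution thus has second moment about $1/a$, whatever $\delta$ is. An individual whose change is still invisible survives to time $n$ with probability about $2\varphi(1)a/n$. If we spend equally on all scales, the variance is about $2\varphi(1)\Lambda/T$ times $\Pr(|\delta'|<|\delta|)$, where $\delta'$ is an independent copy of $\delta$. This probability is at most $1/2$.

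\appendix
\section{Proofs of Minimax Lower Bounds}
In both appendices we fix a small $\eps\in(0,1/100)$ and prove each bound up to a factor $1+O(\eps)$ for all large $T$. Letting $\eps\to0$ then gives the theorems. The constant in $O(\eps)$ is absolute. Other constants, including $C,c>0$, may depend on $\eps$ and may change from line to line. Terms $o(\cdot)$ are for fixed $\eps$ and are uniform over populations and designs.

If $R$ is supported on $\{(0,0),(0,1)\}$, the data reveal at most $N$ Bernoulli variables with mean $\|\Delta\|_1$. The classical minimax risk for that problem is $1/(4(1+\sqrt N)^2)\ge1/(16N)$. It remains to prove the bounds involving $V_\bullet$.

\subsection{A Family of Populations}
Put $\eta_-=\Lambda^2/\sqrt T$, $\eta_+=1/\Lambda$ and $\ell=\log(\eta_+/\eta_-)=(\frac12+o(1))\Lambda$. Write $\mathsf e_\eta$ for the point mass at $\eta$, and define
\[
\kappa(d\eta)=\frac{\one\{\eta_-\le|\eta|\le\eta_+\}}{2|\eta|}\,d\eta,\qquad
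\nu=\int\frac{\mathsf e_\eta-\mathsf e_0}{|\eta|}\,\kappa(d\eta),\qquad
\mu=\eps\,\mathsf e_0+h\kappa .
\]
The measure $\kappa$ has mass $\ell$. The function $h\ge1/(4\ell)$ is even, satisfies $\int h\,d\kappa=1-\eps$, and will be chosen in each case. For $|\theta|\le T^{-1/2}$ let $\mu_\theta=\mu+\theta\nu$. Since $|\theta|/\eta_-\le\Lambda^{-2}$, this is a probability measure and
\begin{equation}\label{eq:close}
d\mu_\theta/d\mu=1+o(1)\quad\text{uniformly.}
\end{equation}

Each individual draws $\eta\sim\mu_\theta$ and then $(p,q)$ from a law depending only on $\eta$, with $p=q$ when $\eta=0$. The magnitude $\|\Delta\|_1$ is then affine in $\theta$, with slope
\[
d=\int\E\big[|q-p|\,\big|\,\eta\big]\,|\eta|^{-1}\kappa(d\eta).
\]
Let $I(\theta)$ be the Fisher information of the data. The van Trees inequality~\cite{GL} bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of the average of $I$ and the information of the prior. It applies here because our likelihoods are positive polynomials in $\theta$. The squared cosine prior on $[-T^{-1/2},T^{-1/2}]$ has information $\pi^2T$, so every estimator satisfies
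\begin{equation}\label{eq:vt}
\sup_\theta\E_\theta(\zeta-\|\Delta\|_1)^2\ge\frac{d^2}{\sup_\theta I(\theta)+\pi^2T}.
\end{equation}

\subsection{Fixed and Chronological Designs}
Here we take $h=(1-\eps)/\ell$.

\begin{lemma}\label{lem:info}
Let $(P_\eta)_{\eta\in\mathbb R}$ be probability measures whose likelihood ratios $L_\eta=dP_\eta/dP_0$ satisfy $-M\le\partial_\eta^2\log L_\eta\le0$. Put $A=\int L_\eta\,d\nu$ and $B=\int L_\eta\,d\mu$. For large $T$, uniformly in $M>0$,
\[
\E_0\frac{A^2}{B}\le(1+O(\eps))\frac{\ell M}{4\log\Lambda}.
\]
If $M\le\Lambda^2$, then also $\E_0[A^2/B]\le CM$.
\end{lemma}
\begin{proof}
Let $\lambda^2=2(1-\eps)\log\Lambda$ and $x=|\eta|\sqrt M$. Write $A=A_1+A_2+A_3-A_4$, where
\[
A_1=\int_{x\le1}\frac{L_\eta-1}{|\eta|}d\kappa,\quad
A_2=\int_{1<x\le\lambda}\frac{L_\eta}{|\eta|}d\kappa,\quad
A_3=\int_{x>\lambda}\frac{L_\eta}{|\eta|}d\kappa,\quad
A_4=\int_{x>1}\frac{d\kappa}{|\eta|}.
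\]
We bound each term in the norm $\|X\|^2=\E_0[X^2/B]$. Since $B\ge\eps$ and $A_4\le\sqrt M$, we have $\|A_4\|^2\le CM$.

Let $S$ be the derivative of $\log L_\eta$ at $0$. Then $e^{\eta S-M\eta^2/2}\le L_\eta\le e^{\eta S}$, and hence $\E_0e^{\eta S}\le e^{M\eta^2/2}$. For $x\le1$,
\[
-x^2/2\le\tfrac12(L_\eta+L_{-\eta})-1\le\cosh(\eta S)-1\le x^2\cosh(S/\sqrt M).
\]
By the symmetry of $\kappa$, $|A_1|\le\sqrt M\cosh(S/\sqrt M)$, so $\|A_1\|^2\le CM$. If $M\le\Lambda^2$ the other three terms vanish, which proves the last claim.

The function $\log L_\eta+M\eta^2/2$ is convex and vanishes at $0$. Therefore $L_\eta^{1+\eps}\le L_{(1+\eps)\eta}\,e^{\eps(1+\eps)x^2/2}$, and $\E_0L_\eta^{1+\eps}\le\Lambda^{\eps-\eps^3}$ for $x\le\lambda$. Let $X=\int_{1<x\le\lambda}L_\eta\,d\kappa$, an integral over a set of $\kappa$-measure at most $\log\lambda$. We have $A_2\le\sqrt M X$ and $B\ge\eps+hX\ge\eps^\eps(hX)^{1-\eps}$. Jensen's inequality gives
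\[
\|A_2\|^2\le CM\ell^{1-\eps}\,\E_0X^{1+\eps}\le CM\Lambda^{1-\eps^3}(\log\lambda)^{1+\eps}=o(\ell M/\log\Lambda).
\]
Finally, Cauchy--Schwarz gives $A_3^2\le B\int_{x>\lambda}L_\eta\,h^{-1}\eta^{-2}d\kappa$. Thus
\[
\|A_3\|^2\le\frac1h\int_{\lambda/\sqrt M}^\infty\frac{d\eta}{\eta^3}=\frac{\ell M}{4(1-\eps)^2\log\Lambda}.
\]
The triangle inequality completes the proof.
\end{proof}

By~\eqref{eq:close}, one observation from $\int P_\eta\,d\mu_\theta$ has Fisher information $(1+o(1))\E_0[A^2/B]$.

\paragraph{Fixed designs.} Take
\begin{equation}\label{eq:anti}
p=(1-\tanh\eta)/2,\qquad q=(1+\tanh\eta)/2,
\end{equation}
so that $d=(1+o(1))\ell$. A toss of either coin is equivalent to a sign with mean $\tanh\eta$. Condition on the randomness of the design. An individual with $m$ tosses has $L_\eta=e^{\eta W_m}/\cosh^m\eta$, so Lemma~\ref{lem:info} applies with $M=m$. Summing over individuals gives $I(\theta)\le(1+O(\eps))\ell T/(4\log\Lambda)$. By~\eqref{eq:vt}, the risk is at least
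\[
(1-O(\eps))\,4\ell\log\Lambda/T=(1-O(\eps))V_\fix .
\]

\paragraph{Chronological designs.} Let $p\sim\mathrm{Beta}(a,a)$ with $a=1/\eps$, independently of $\eta$, and let $\operatorname{logit}q=\operatorname{logit}p+4\eta$. Then $|q-p|=4p(1-p)|\eta|+O(\eta^2)$ and $\E[4p(1-p)]=2a/(2a+1)$. Hence $d\ge(1-\eps)\ell$ for large $T$.

The record of the before tosses has a law that does not depend on $\theta$. Condition on it and on the randomness of the design. Suppose that coin $i$ showed $X_i$ heads in $\tau_i$ tosses, where $\sum_i\tau_i\le\alpha T$. The likelihood factorizes over individuals, even for adaptive choices. So the $p_i$ are conditionally independent, with laws $\mathrm{Beta}(a+X_i,a+\tau_i-X_i)$, and the $\eta_i$ are still independent draws from $\mu_\theta$, independent of the $p_i$.

Now reveal all the $q_i$. The after tosses can be simulated from them and may be ignored. The conditional density of $\operatorname{logit}p_i$ is
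\[
g_i(y)\propto e^{(a+X_i)y}(1+e^y)^{-2a-\tau_i},\qquad -\tfrac14(2a+\tau_i)\le(\log g_i)''\le0 .
\]
The observation $y=\operatorname{logit}q_i$ has $L_\eta=g_i(y-4\eta)/g_i(y)$, so Lemma~\ref{lem:info} applies with $M_i=4(\tau_i+2a)$. Individuals with $M_i\le\Lambda^2$ contribute information at most $C\sum_iM_i\le CT$, because $N\le T$. All others have $M_i=(4+o(1))\tau_i$. Hence $I(\theta)\le(1+O(\eps))\alpha\ell T/\log\Lambda$. By~\eqref{eq:vt}, the risk is at least $(1-O(\eps))V_\chr/\alpha$.

\subsection{Sequential Designs}
Put $r=1/\eps$ and define
\[
g(z)=\frac{e^{-r^2/2}\cosh(rz)}{2r^2},\qquad
\bar g=\int g(z)\,\frac{(z^2-1)_+\varphi(z)}{2\varphi(1)}\,dz .
\]
The weight is a probability density, since $\int_1^\infty(z^2-1)\varphi(z)\,dz=\varphi(1)$. The identity $e^{rz-r^2/2}\varphi(z)=\varphi(z-r)$ and the bound $(z^2-1)_+\le z^2$ give
\begin{equation}\label{eq:gbar}
\bar g\le\frac{r^2+1}{4r^2\varphi(1)}=\frac{1+\eps^2}{4\varphi(1)}.
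\end{equation}

\begin{lemma}(Occupation inequality)\label{lem:occ}
Let $W$ be a simple symmetric random walk with respect to some filtration, and let $\tau$ be a bounded stopping time. Put $z_n=W_n/\sqrt n$ and $z_0=0$. Then
\begin{equation}\label{eq:crude}
\E[\tau\cosh(2rz_\tau)]+\E\sum_{n<\tau}\cosh(2rz_n)\le C\,\E\tau .
\end{equation}
Suppose that the numbers $\omega_n\in[0,1]$ vanish for $n\le\Lambda$ and satisfy $|\omega_{n+1}-\omega_n|\le C/((n+1)\log\Lambda)$. Then
\begin{equation}\label{eq:occ}
\E\sum_{n<\tau}\omega_n\,g(z_n)\le\bar g\;\E\sum_{n<\tau}\omega_n+o(1)\,\E\tau .
\end{equation}
\end{lemma}
\begin{proof}
By the drift of a process we mean the conditional mean of its next increment. For $n\ge1$, given $z_n=z$, the conditional mean of $(n+1)\cosh(2rz_{n+1})$ is
\[
(n+1)\cosh\Big(\frac{2r}{\sqrt{n+1}}\Big)\cosh\Big(2rz\sqrt{\frac n{n+1}}\Big)\le(n+C)\cosh\Big(2rz\Big(1-\frac1{4n}\Big)\Big).
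\]
If $2\le|z|\le\sqrt n$, the last hyperbolic cosine is at most $e^{-|z|/(8n)}\cosh(2rz)\le(1-|z|/(16n))\cosh(2rz)$. So for every $z$, the drift of $n\cosh(2rz_n)$ is at most
\[
(C-|z|/16)\cosh(2rz)\le C'-\cosh(2rz).
\]
The final bound also holds at $n=0$. Optional stopping gives~\eqref{eq:crude}.

For~\eqref{eq:occ} we construct a nonnegative potential. Let $H(z)=z^2-1$, and for $z\ge1$ define
\[
K(z)=\int_1^zH\varphi\,(\bar g-g)=\int_z^\infty H\varphi\,(g-\bar g),\qquad
k(z)=\int_1^z\frac{2K}{H^2\varphi}.
\]
The two expressions for $K$ agree by the definition of $\bar g$. As $g$ increases on $[0,\infty)$, the function $K$ first increases from zero and then decreases to zero. So $K\ge0$. Also $K$ is analytic with $K(1)=K'(1)=0$, so $k$ is smooth up to $z=1$.

Let $f(z)=H(z)k(|z|)$ for $|z|\ge1$ and $f(z)=0$ otherwise. Then $f\ge0$ and $f'$ is locally Lipschitz. Because $H+\frac12(H''-zH')=0$, for $z>1$ we have
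\[
f+\tfrac12(f''-zf')=\frac{(H^2\varphi k')'}{2H\varphi}=\bar g-g .
\]
For $|z|<1$ the left side is zero, while $g(z)\le g(1)\le\bar g$. With $\chi=f-zf'/2$, it follows that
\begin{equation}\label{eq:super}
\chi+\tfrac12f''\le\bar g-g\qquad\text{for }|z|\ne1.
\end{equation}
We have $K(z)\le Cz^2e^{rz}\varphi(z)$, so $k$ and $k'$ are at most $Ce^{rz}$. Using the differential equation to bound $f''$, we see that $f$, $|\chi'|$ and $|g'|$ are all at most $C\cosh(2rz)$.

Let $\Psi(s,w)=sf(w/\sqrt s)$. Then $\partial_s\Psi=\chi(w/\sqrt s)$ and $\partial_w^2\Psi=f''(w/\sqrt s)$. For $n\ge1$, the drift of $\Psi(n,W_n)$ at $W_n=w$ therefore equals
\[
\int_n^{n+1}\chi\Big(\frac w{\sqrt s}\Big)ds+\frac12\int_{-1}^1(1-|v|)\,f''\Big(\frac{w+v}{\sqrt{n+1}}\Big)dv .
\]
Since $|w|\le n$, every argument here is within $2/\sqrt n$ of $z_n$. By~\eqref{eq:super}, the drift is at most $\bar g-g(z_n)+Cn^{-1/2}\cosh(2rz_n)$. Moreover $\Psi(n+1,W_{n+1})\le C(n+1)\cosh(2rz_n)$. So the process $\omega_n\Psi(n,W_n)$, which is nonnegative and starts at zero, has drift at most
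\[
\omega_n(\bar g-g(z_n))+\frac{C}{\log\Lambda}\cosh(2rz_n).
\]
Optional stopping and~\eqref{eq:crude} give~\eqref{eq:occ}.
\end{proof}

\paragraph{The population.} We use~\eqref{eq:anti} again, so $d=(1+o(1))\ell$, but we change $h$. Let
\[
\Pi(y)=\Big(\eps^2+\frac{1-\eps^2}{\ell}\log\frac y{\eta_-}\Big)^{1/2}\quad(\eta_-\le y\le\eta_+),\qquad
h(\eta)=\frac{1-\eps^2}{2\ell\,\Pi(|\eta|)}.
\]
Set $\Pi=\eps$ below $\eta_-$ and $\Pi=1$ above $\eta_+$. Then $\mu\{|\eta|\le y\}=\Pi(y)$, and $|\Pi(y)-\Pi(y')|\le C|\log(y/y')|/\ell$. Put $\Pi_n=\Pi(r/\sqrt n)$ and $\Pi_0=1$.

As $\mu$ and $\nu$ are symmetric, we may use the symmetrized likelihood ratio
\[
L_{\eta,n}=\cosh(\eta W_n)/\cosh^n\eta ,
\]
which is a martingale when the walk is fair. Let $A_n$, $B_n$ and $B_n^\theta$ be its integrals against $\nu$, $\mu$ and $\mu_\theta$. Since $L_{\eta,n}\ge e^{-n\eta^2/2}$, for large $T$ and $n\ge1$ we have
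\begin{equation}\label{eq:B}
B_n\ge e^{-\eps^2/2}\,\Pi(\eps/\sqrt n)\ge(1-\eps)\Pi_n .
\end{equation}
Also $B_0=\Pi_0$.

\begin{lemma}\label{lem:single}
For a fair walk, large $T$ and every bounded stopping time $\tau$,
\[
\E\frac{A_\tau^2}{B_\tau}\le(1+O(\eps))\frac{\ell}{2\varphi(1)}\;\E\sum_{n<\tau}B_n .
\]
\end{lemma}
\begin{proof}
Define
\[
A_n'=\int_{|\eta|\sqrt n>r}\frac{L_{\eta,n}}{|\eta|}\,d\kappa,\qquad
\Gamma_n=\int_{|\eta|\sqrt n>r}\frac{\Pi(|\eta|)L_{\eta,n}}{\eta^2}\,d\kappa .
\]
By Cauchy--Schwarz, $(A_n')^2/B_n\le2\ell\,\Gamma_n/(1-\eps^2)$. If $x=|\eta|\sqrt n\le r$, then $-x^2/2\le L_{\eta,n}-1\le(x/r)^2\cosh(rz_n)$. Together with $\int_{|\eta|\sqrt n>r}|\eta|^{-1}d\kappa\le\sqrt n/r$, this gives $|A_n-A_n'|\le C\sqrt n\cosh(rz_n)$. Now $B_n\ge\eps$ and~\eqref{eq:crude} imply
\begin{equation}\label{eq:split}
\E[A_\tau^2/B_\tau]\le(1+O(\eps))\,2\ell\,\E\Gamma_\tau+C\,\E\tau .
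\end{equation}

We have $\Gamma_0=0$. The drift of $\Gamma_n$ is the integral of $\Pi(|\eta|)L_{\eta,n}\eta^{-2}$ against $\kappa$ over $r/\sqrt{n+1}<|\eta|\le r/\sqrt n$. This set misses the support of $\kappa$ unless $n\ge\Lambda^2$. For such $n$, on this set,
\[
\int\eta^{-2}d\kappa\le\frac1{2r^2},\qquad \Pi(|\eta|)\le\Pi_n,\qquad L_{\eta,n}\le(1+o(1))e^{-r^2/2}\cosh(rz_n).
\]
So the drift is at most $(1+o(1))\omega_ng(z_n)$, where $\omega_0=0$ and
\[
\omega_n=\Pi_n\min\Big\{1,\frac{(\log(n/\Lambda))_+}{\log\Lambda}\Big\}.
\]
These weights satisfy the conditions of Lemma~\ref{lem:occ}. As $\Pi_n\ge\eps$, we obtain $\E\Gamma_\tau\le(\bar g+o(1))\E\sum_{n<\tau}\Pi_n$, and the last term in~\eqref{eq:split} is $o(\ell)\,\E\sum_{n<\tau}\Pi_n$. Apply~\eqref{eq:gbar} and~\eqref{eq:B}.
\end{proof}

\paragraph{From one individual to the design.} Give each individual an infinite stream of signs with mean $\tanh\eta_i$, which the design reads in order. Let $\tau_i$ be the number of signs read from stream $i$. Up to a factor free of $\theta$, the likelihood is the product over individuals of $B^\theta_{\tau_i}$. The score is therefore $\sum_iS_i$, where $S_i=A_{\tau_i}/B^\theta_{\tau_i}$ is evaluated on stream $i$.

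As the design runs, the current value of $S_i$ is the posterior mean of $(d\nu/d\mu_\theta)(\eta_i)$, and so is a martingale started at zero. Only one of these martingales moves at each toss. They are thus orthogonal, and $I(\theta)=\sum_iE_i$ with $E_i=\E_\theta S_i^2$.

Let $\E^{(i)}$ denote expectation when stream $i$ is made fair and everything else is unchanged. Put the other streams and the randomness of the design into the initial $\sigma$-field. Then $\tau_i\le T$ is a stopping time for stream $i$, and $B_n^\theta$ is the density process of the original law. Hence
\[
E_i=\E^{(i)}\frac{A_{\tau_i}^2}{B^\theta_{\tau_i}},\qquad
\E_\theta\tau_i=\E^{(i)}\sum_{n<\tau_i}B_n^\theta .
\]
Lemma~\ref{lem:single}, \eqref{eq:close} and $\sum_i\tau_i\le T$ give $I(\theta)\le(1+O(\eps))\ell T/(2\varphi(1))$. By~\eqref{eq:vt}, the risk is at least $(1-O(\eps))2\varphi(1)\ell/T=(1-O(\eps))V_\seq$. This proves Theorem~\ref{thm:lower}.\qed

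\section{Proofs of Upper Bounds}
We may assume $t\le\log^2N$. Indeed, we prove the bound there with $4/N$ in place of $5/N$. The risks are nonincreasing in $t$, and $V_\bullet=o(1/N)$ at $t=\lfloor\log^2N\rfloor$.

We analyze each design as if it were allowed to overspend. The actual design reports $0$ if it is about to exceed $T$ tosses, and otherwise clips its estimate to $[0,1]$. This adds at most the probability of overspending to the risk. We control that probability with the following case of Bernstein's inequality.
\begin{itemize}
\item[($*$)] A sum of independent variables in $[0,CT/\Lambda^3]$ whose mean is at most $T$ exceeds its mean by $\eps T$ with probability at most $e^{-c\Lambda^3}=o(1/T)$.
\end{itemize}

\subsection{Levels and Sign Tests}
Let $m_0=\lceil\max\{\eps^{-2},t/\sqrt\Lambda\}\rceil$ and $m_j=\lceil(1+\eps)m_{j-1}\rceil$. Let $J$ be the first index with $m_J\ge T/\sqrt\Lambda$. Then $1+\eps\le m_j/m_{j-1}\le1+2\eps$ and $J\le2\Lambda/\eps$.

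Consider one individual, and write $\Pr_*$ and $\E_*$ for probability and expectation given $(p,q)$. Put $x_j=|\delta|\sqrt{m_j}$. Each design uses a threshold $\lambda\to\infty$ with $\lambda\le\log\Lambda$, and we set $\lambda_\pm=(1\pm\eps/8)\lambda$. Its tests $s_0,\dots,s_J\in\{-1,0,1\}$, which may be dependent, will satisfy:
\begin{enumerate}[label=(T\arabic*),itemsep=0pt]
\item $\Pr_*(s_j\ne0)\le C/\Lambda$ if $x_j\le\eps\lambda$;
\item $\Pr_*(s_j\ne0)\le Ce^{-c\lambda^2}$ if $x_j\le\lambda_-$;
\item $\Pr_*(s_j\ne\sgn\delta)\le Ce^{-cx_j^2}$ if $x_j\ge\lambda_+$;
\item $\Pr_*(s_j\delta<0)\le Ce^{-c\lambda^2}$ always.
\end{enumerate}
Let $Z_j$ be the mean of $\lceil\eps^2m_j\rceil$ fresh signed tosses, and put $D_j=(s_j-s_{j-1})Z_j$ with $s_{-1}=0$. Then $\sum_{j=0}^J\E_*D_j=\delta\,\E_*s_J$. This differs from $|\delta|$ by at most $2|\delta|\Pr_*(s_J\ne\sgn\delta)\le C\lambda/\sqrt{m_J}$, by (T3). Hence
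\begin{equation}\label{eq:bias}
\Big(\|\Delta\|_1-\sum_{j=0}^J\E D_j\Big)^2\le\frac{C\lambda^2\sqrt\Lambda}{T}=o(\Lambda/T).
\end{equation}

In every design we estimate $\E D_0$ by an average over $\lfloor\min\{N/2,\,T/(\sqrt\Lambda m_0)\}\rfloor$ individuals who are used for nothing else. Each costs at most $Cm_0$ tosses, for a total of $o(T)$. As $|D_0|\le1$, the variance is at most $4/N+o(\Lambda/T)$. It remains to estimate $\sum_{j\ge1}\E D_j$ without bias and with variance at most $(1+O(\eps))V_\bullet$, using $o(N)$ further individuals.

Call a level $j\in\{1,\dots,J\}$ \emph{critical} for the individual if $x_j>\lambda_-$ and $x_{j-1}<\lambda_+$.

\begin{lemma}\label{lem:levels}
The following hold uniformly in $(p,q)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item There are at most two critical levels, and they are consecutive. At a critical level, $x_{j-1}^2$ and $x_j^2$ lie in $[(1-3\eps)\lambda^2,(1+3\eps)\lambda^2]$.
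\item We have $\sum_{j\text{ critical}}|s_j-s_{j-1}|\le1$ except with probability $Ce^{-c\lambda^2}$. Moreover,
\[
\E_*\Big(\sum_{j\text{ critical}}|D_j|\Big)^2\le(1+o(1))\delta^2 .
\]
\item Each other level $j\ge1$ has $m_j\E_*D_j^2\le Ce^{-c\lambda^2}$, and the sum of these quantities is at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $\lambda_+/\lambda_-<\sqrt{1+\eps}\le x_j/x_{j-1}\le\sqrt{1+2\eps}$ when $\delta\ne0$. There are no critical levels when $\delta=0$.

For (b), if there is one critical level, a jump of size two requires a wrong sign, and (T4) applies. If $j$ and $j+1$ are critical, then $x_{j-1}\le\lambda_-$ and $x_{j+1}\ge\lambda_+$. By (T2)--(T4), with the stated probability we have $s_{j-1}=0$, $s_j\in\{0,\sgn\delta\}$ and $s_{j+1}=\sgn\delta$. At a critical level, $\E_*Z_j^2\le\delta^2+1/(\eps^2m_j)=(1+o(1))\delta^2$. Minkowski's inequality, applied conditionally on the tests, gives the moment bound.

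For (c), use $m_j\E_*D_j^2\le4(x_j^2+\eps^{-2})\Pr_*(s_j\ne s_{j-1})$. Levels with $x_{j-1}\ge\lambda_+$ contribute $Ce^{-c\lambda^2}$ in total, by (T3). Levels with $x_j\le\lambda_-$ contribute $Ce^{-c\lambda^2}$ each, by (T2), and at most $C$ of them have $x_j>\eps\lambda$. By (T1), those with $x_j\le\eps\lambda$ contribute at most $C(\lambda^2+J)/\Lambda\le C$ in total.
\end{proof}

\subsection{The Fixed Design}\label{sec:fixed}
Use one walk of signed tosses for each individual, and let
\begin{equation}\label{eq:test}
s_j=\sgn(W_{m_j})\,\one\{|W_{m_j}|\ge\lambda\sqrt{m_j}\}.
\end{equation}
Hoeffding's inequality states that $\Pr_*(\pm(W_m-m\delta)\ge y\sqrt m)\le e^{-y^2/2}$. It gives (T1)--(T4) for $\lambda^2=2\log\Lambda/(1-\eps)^2$.

Put $T'=(1-10\eps)T$ and $n_j=\lceil T'/(\Lambda m_j)\rceil$. Individuals $1,\dots,n_j$ take part in level $j$, so the groups are nested, and $n_1\le2N/\sqrt\Lambda+1$. The estimator is
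\begin{equation}\label{eq:nested}
\sum_{j=1}^J\frac1{n_j}\sum_{i\le n_j}D_j^{(i)} .
\end{equation}

\paragraph{Cost.} The walks use
\[
n_1m_0+\sum_{j=1}^Jn_j(m_j-m_{j-1})\le\frac{T'}\Lambda\Big(1+\log\frac{m_J}{m_0}\Big)+m_J\le(1+o(1))T'
\]
tosses. The $Z_j$ use at most $2\eps^2\sum_jn_jm_j\le(4\eps+o(1))T'$. The total is within budget.

\paragraph{Variance.} Individual $i$ contributes $\sum_{j:\,n_j\ge i}D_j^{(i)}/n_j$ to~\eqref{eq:nested}. Summing second moments bounds the variance by
\[
\E\sum_{j,k}\frac{|D_j||D_k|}{\max(n_j,n_k)}\le\frac\Lambda{T'}\,\E\sum_{j,k}|D_j||D_k|\min(m_j,m_k).
\]
The quadratic form with matrix $\min(m_j,m_k)$ is positive semidefinite, so its square root obeys the triangle inequality. Split the vector $(|D_j|)$ into its critical and noncritical parts. By Lemma~\ref{lem:levels}(a,b), the form has conditional mean at most $(1+3\eps+o(1))\lambda^2$ on the critical part. Since $\min(m_j,m_k)\le(1+\eps)^{-|j-k|/2}\sqrt{m_jm_k}$, on the noncritical part the form is at most $C\sum_jm_jD_j^2$, summed over those levels. This has mean at most $C$, by Lemma~\ref{lem:levels}(c). So the variance of~\eqref{eq:nested} is at most
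\begin{equation}\label{eq:var}
(1+O(\eps))\,\lambda^2\Lambda/T .
\end{equation}
For the present $\lambda$, this is $(1+O(\eps))V_\fix$. The derivation of~\eqref{eq:var} used the tests only through (T1)--(T4).

\subsection{The Chronological Design}
Keep $T'$, the $n_j$ and the estimator~\eqref{eq:nested}. The coins to be used in each $Z_j$ are drawn in advance, so that their tosses can be made in the proper periods. Replace each walk by equally many tosses of the before coin, and let $\hat p_j$ be the mean of the first $m_j$. Set
\[
\lambda^2=\frac{(1+\eps)\log\Lambda}{2(1-\eps)^2}.
\]
After the event, compute $s_j$ in two stages.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item Let $\tilde q$ be the mean of $\lceil\eps^2m_j\rceil$ fresh after tosses, and put $y=\sqrt{m_j}(\tilde q-\hat p_j)$. If $|y|\le\lambda/2$, return $0$. If $|y|\ge2\lambda/\eps$, return $\sgn y$.
\item Otherwise, let $\hat q$ be the mean of $\lceil m_j/\eps\rceil$ fresh after tosses, and put $y'=\sqrt{m_j}(\hat q-\hat p_j)$. Return $\sgn(y')\one\{|y'|\ge\lambda\}$.
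\end{enumerate}
For the analysis, define $y'$ whether or not it is needed. Given $(p,q)$, both $y$ and $y'$ have mean $\delta\sqrt{m_j}$. By Hoeffding's inequality, a one-sided deviation of size $v$ has probability at most $e^{-\eps^2v^2}$ for $y$, and at most $e^{-2v^2/(1+\eps)}$ for $y'$.

A nonzero answer requires $|y|\ge2\lambda/\eps$ or $|y'|\ge\lambda$. This gives (T2), and it gives (T1) with the bound $4/\Lambda$. If $\delta>0$, an answer other than $+1$ requires $y\le\lambda/2$ or $y'<\lambda$, and the answer $-1$ requires $y\le-2\lambda/\eps$ or $y'\le-\lambda$. These facts and their mirror images give (T3) and (T4). By~\eqref{eq:var}, the variance is at most $(1+O(\eps))V_\chr$.

\paragraph{Cost.} The baselines, the $Z_j$ and the first stages use at most $(1+8\eps+o(1))T'\le(1-2\eps+o(1))T$ tosses. The tests $s_0$ use at most $Cn_1m_0=o(T)$. For $j\ge1$, the second stages at level $j$ use at most $Cn_jm_j\le C(T/\Lambda+m_j)$. So the $O(\log\Lambda)$ levels with $m_j>T/\Lambda^3$ always use $o(T)$.

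A second stage has probability at most $Ce^{-c\lambda^2}$ unless $\lambda/4\le x_j\le4\lambda/\eps$, and for each $\delta$ this range contains at most $C$ levels. The second stages at the remaining levels therefore have expected cost at most $C(T/\Lambda)(1+\Lambda e^{-c\lambda^2})=o(T)$. They cost at most $CT/\Lambda^3$ per individual. By ($*$), the probability of overspending is $o(1/T)$.

\subsection{The Sequential Design}
\begin{proof}[Proof of Proposition~\ref{prop:thin}]
With $z=w/\sqrt n$,
\begin{equation}\label{eq:Q}
nQ_n(w)=\frac n{n-1}(z^2-1)+\beta(10-z^4)\le2z^2-\beta z^4\le1/\beta .
\end{equation}
So at time $m$ we may keep the individual with probability $\beta mQ_m(W_m)_+\le1$.

Let $n\ge20$ and $n'=n+1$. Given $W_{n'}=w$, the last sign has mean $w/n'$, whatever $\delta$ is. Hence
\[
\E[W_n^2\mid W_{n'}=w]=w^2(1-2/n')+1,\qquad
\E[W_n^4\mid W_{n'}=w]\le w^4(1-4/n')+6w^2+1 .
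\]
The first identity shows that $(W_n^2-n)/(n(n-1))$ is a reverse martingale. Since $(n'-4)n'^2-n^3\le-n'^2$, the second gives
\[
\E\Big[\frac{W_n^4}{n^3}\,\Big|\,W_{n'}=w\Big]-\frac{w^4}{n'^3}\le\frac{-w^4/n'+6w^2+1}{n^3}\le\frac{9n'+1}{n^3}\le\frac{10}n-\frac{10}{n'} .
\]
The last step is equivalent to $n^2\ge19n+10$. It follows that $\E[Q_n(W_n)_+\mid W_{n'}]\ge Q_{n'}(W_{n'})_+$.

At time $n'$, keep a surviving individual with probability
\[
Q_{n'}(W_{n'})_+\big/\E[Q_n(W_n)_+\mid W_{n'}],\qquad 0/0:=0 .
\]
This ratio is at most one and does not depend on $\delta$. Given $(W_n,\delta)$, survival to time $n$ is independent of the next sign. The stated formula follows by induction.
\end{proof}

We now use the tests~\eqref{eq:test} with $\lambda=\log\Lambda$, and we take $\beta=\lambda^{-3}$. Properties (T1)--(T4) hold. Since $e^{-c\lambda^2}$ is now smaller than every power of $1/\Lambda$, such bounds absorb powers of $\Lambda$. Define the event
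\[
\mathcal E_j=\big\{\lambda/2\le|W_{m_{j-1}}|/\sqrt{m_{j-1}}\le2\lambda\big\},
\]
and let $J'$ be the last level with $m_{J'}\le T/\Lambda^8$.

\paragraph{Minor terms.} For $j\le J'$, estimate $\E[D_j\one_{\mathcal E_j^c}]$ by an average over $\lceil T/(\Lambda^2m_j)\rceil$ fresh individuals. We have $m_j\E_*[D_j^2\one_{\mathcal E_j^c}]\le Ce^{-c\lambda^2}$. At noncritical levels this is Lemma~\ref{lem:levels}(c). At critical levels it follows from Lemma~\ref{lem:levels}(a), Hoeffding's inequality and the conditional independence of $Z_j$ from the walk.

For the $O(\log\Lambda)$ levels $j>J'$, estimate $\E D_j$ by an average over $\lceil T/(\sqrt\Lambda m_j)\rceil$ fresh individuals. Here we use $\sum_{j\ge1}m_j\E_*D_j^2\le C\lambda^2$, which follows from Lemma~\ref{lem:levels}. Altogether the minor terms use $o(T)$ tosses and $o(N)$ individuals, and they have variance $o(\Lambda/T)$. It remains to estimate $\sum_{j=1}^{J'}\E[D_j\one_{\mathcal E_j}]$.

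\paragraph{Blocks and a pilot sample.} Divide $1,\dots,J'$ into consecutive blocks $(j_{b-1},j_b]$ of $\lceil\sqrt\Lambda\rceil$ levels, with $j_0=0$ and the last block possibly shorter. There are at most $C\sqrt\Lambda$ blocks. Put $u_b=m_{j_b}$, $y_b=u_b^{-1/2}$ and $F(y)=\Pr(|\delta|\le y)$.

Give $\lceil T/\Lambda^3\rceil$ signed tosses to each of $\lceil\Lambda^2\rceil$ fresh individuals, at cost $o(T)$. Let $\gamma_b$ be $\eps$ plus the fraction of them whose sample mean has absolute value at most $y_b$. Except with probability $e^{-c\Lambda^2}=o(1/T)$, two things hold. By Hoeffding's inequality, every sample mean is within $\Lambda^3/\sqrt T\le y_b/2$ of its $\delta$. By the Dvoretzky--Kiefer--Wolfowitz inequality, the empirical distribution function of their $|\delta|$ is uniformly within $\eps$ of $F$. In that case, for all $b$,
\begin{equation}\label{eq:pilot}
\max\{\eps,F(y_b/2)\}\le\gamma_b\le F(2y_b)+2\eps .
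\end{equation}
The exceptional event adds $o(1/T)$ to the risk, so we condition on a pilot sample satisfying~\eqref{eq:pilot}.

\paragraph{The main sample.} Let
\[
G=\frac{(1-3\eps)T}{2\varphi(1)\Lambda},\qquad a_b=\beta u_{b-1},\qquad N_b=\Big\lceil\frac{G}{a_b\gamma_b}\Big\rceil=(1+o(1))\frac G{a_b\gamma_b}.
\]
Block $b$ uses $N_b$ fresh individuals. In total these number at most $CG/(\beta m_0)\le CN\lambda^3/\sqrt\Lambda=o(N)$. Each of them follows Proposition~\ref{prop:thin} with $m=u_{b-1}$ until it is discarded or reaches time $u_b$.

Let $j$ be a level of the block, and abbreviate $Q^{(j)}=Q_{m_{j-1}}(W_{m_{j-1}})$. If the individual is kept at time $m_{j-1}$ and $\mathcal E_j$ occurs, we extend its walk to time $m_j$, even if it is discarded on the way, and we observe $D_j$. By~\eqref{eq:Q} and $\beta\lambda^2\to0$,
\begin{equation}\label{eq:band}
m_{j-1}Q^{(j)}\ge(1-o(1))\,W_{m_{j-1}}^2/m_{j-1}\ge1\qquad\text{on }\mathcal E_j .
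\end{equation}
We may thus define
\[
U_j=\frac{D_j}{a_bQ^{(j)}}\quad\text{if the individual is kept at time $m_{j-1}$ and $\mathcal E_j$ occurs,}
\]
and $U_j=0$ otherwise. The estimator averages $\sum_{j\in b}U_j$ over the individuals of block $b$, and then sums over blocks.

For the analysis, regard the whole walk and all the $Z_j$ as defined whether or not they are observed. Given $(W_{m_{j-1}},\delta)$, survival to time $m_{j-1}$ is independent of the later steps and of the $Z_j$. Proposition~\ref{prop:thin} therefore gives $\E_*U_j=\E_*[D_j\one_{\mathcal E_j}]$, and the estimator is exactly unbiased.

\paragraph{Cost.} The first $u_{b-1}$ tosses cost at most $CG/\beta$ per block, and $o(T)$ over all blocks. By~\eqref{eq:Q}, the extensions and the $Z_j$ have expected cost at most $C(G/\beta)\sum_j\Pr(\mathcal E_j)$. This is $o(T)$ as well, because $\Pr_*(\mathcal E_j)\le Ce^{-c\lambda^2}$ except at the at most $C$ levels with $\lambda/4\le x_{j-1}\le4\lambda$.

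The remaining tosses have expected number
\begin{equation}\label{eq:cost}
(1+o(1))\,G\sum_b\frac1{\gamma_b}\sum_{u_{b-1}\le n<u_b}\E\,Q_n(W_n)_+ .
\end{equation}
For a given $\delta$, divide the times $n$ into three sets.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item Times with $n<\Lambda$ or $1/\Lambda<|\delta|\sqrt n<\Lambda$ have $\sum1/n\le C\log\Lambda$. By~\eqref{eq:Q}, they contribute at most $CG\lambda^4=o(T)$.
\item If $|\delta|\sqrt n\ge\Lambda$, then $n\E_*Q_n(W_n)_+\le\beta^{-1}\Pr_*(W_n^2<2n/\beta)=o(1)$. These times contribute $o(G\Lambda)=o(T)$.
\item If $n\ge\Lambda$ and $|\delta|\sqrt n\le1/\Lambda$, then $W_n/\sqrt n$ is asymptotically standard normal and has bounded fourth moment, uniformly over such $n$ and $\delta$. Hence
\[
n\E_*Q_n(W_n)_+\le\int(z^2-1)_+\varphi(z)\,dz+o(1)=2\varphi(1)+o(1).
\]
\end{itemize}
In block $b$, the third case requires $|\delta|\le y_{b-1}/2$. Let $H_b=\sum_{u_{b-1}\le n<u_b}1/n$, so that $H_b\le C\sqrt\Lambda$ and $\sum_bH_b\le\Lambda$. By~\eqref{eq:pilot} and telescoping,
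\[
\sum_bH_b\frac{F(y_{b-1}/2)}{\gamma_b}\le\sum_bH_b\Big(1+\frac{F(y_{b-1}/2)-F(y_b/2)}\eps\Big)\le\Lambda+C\sqrt\Lambda .
\]
So~\eqref{eq:cost} is at most $(2\varphi(1)+o(1))G\Lambda=(1-3\eps+o(1))T$. No individual in the main sample costs more than $CT/\Lambda^8$. By ($*$), the probability of overspending is $o(1/T)$.

\paragraph{Variance.} We have $a_b\E_*U_j^2=\E_*[D_j^2\one_{\mathcal E_j}/Q^{(j)}]$. At a noncritical level this is at most $m_j\E_*D_j^2\le Ce^{-c\lambda^2}$, by~\eqref{eq:band}.

At a critical level, $|W_{m_{j-1}}|\ge(1-\eps)|\delta|m_{j-1}$ except with probability $e^{-c\lambda^2}$. When this inequality and $\mathcal E_j$ both hold, \eqref{eq:band} gives $Q^{(j)}\ge(1-3\eps)\delta^2$. On the exceptional event we use $1/Q^{(j)}\le m_j$ and $m_j\E_*Z_j^2\le C\lambda^2$. Thus
\[
a_b\E_*U_j^2\le\frac{\E_*D_j^2}{(1-3\eps)\delta^2}+Ce^{-c\lambda^2}.
\]
If two critical levels $j,j+1$ lie in the same block, bound $a_b|U_{j+1}|$ by $m_j|D_{j+1}|$ and average over survival to time $m_{j-1}$. By Lemma~\ref{lem:levels}(b),
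\[
a_b\E_*|U_jU_{j+1}|\le m_j\E_*|D_jD_{j+1}|\le Ce^{-c\lambda^2}.
\]
Combining these bounds with $(v+v')^2\le(1+\eps)v^2+Cv'^2$ gives
\[
a_b\E_*\Big(\sum_{j\in b}U_j\Big)^2\le(1+O(\eps))\sum_{j\in b,\ j\text{ critical}}\frac{\E_*D_j^2}{\delta^2}+Ce^{-c\lambda^2}.
\]
By Lemma~\ref{lem:levels}(b), the ratios $\E_*D_j^2/\delta^2$ add up to at most $1+o(1)$ over the critical levels of all blocks.

If block $b$ contains a critical level, then $|\delta|>\lambda_-y_b>2y_b$. In that case~\eqref{eq:pilot} gives $\gamma_b\le\Pr(|\delta'|<|\delta|\mid\delta)+2\eps$, where $\delta'$ is an independent copy of $\delta$. Since $1/N_b\le a_b\gamma_b/G$, the variance of the main estimator is at most
\[
\frac{1+O(\eps)}G\Big(\Pr(|\delta'|<|\delta|)+2\eps+o(1)\Big)\le\frac{1+O(\eps)}{2G}=(1+O(\eps))\frac{\varphi(1)\Lambda}T .
\]
Adding the variances of level $0$ and of the minor terms, and the squared bias~\eqref{eq:bias}, completes the proof of Theorem~\ref{thm:upper}.\qed

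\end{document}
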